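# Minimax Regret in Finite-Horizon Semi-Markov Decision Processes: A Sharp Option-Dependent Analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

Options let an agent cover a long horizon with few decisions, and existing regret bounds attribute their statistical benefit to the number $d$ of decisions per episode. We show that these bounds cannot hold when durations are random. The relevant quantity is instead the number $N$ of reachable state–stage–option triples. We give an algorithm with expected regret $O(H\sqrt{NK}+HN\log^2(eN))$ over $K$ episodes of horizon $H$, together with high-probability and variance-dependent versions. It needs no knowledge of $N$, $K$ or the durations. With $S$ states and $O$ options lasting between $\tau$ and $\tau+\Delta$ steps, a matching lower bound shows that the minimax regret is of order $H\sqrt{SOK\min\{H,d+\Delta d^2\}}$, where $d=\lceil H/\tau\rceil$. This holds up to absolute constants after a nearly linear number of episodes. For flat problems, the result improves the lower-order term of the best bound with a logarithm-free leading term by a factor $HS$.

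## 1 Introduction

Hierarchical Reinforcement Learning (HRL) replaces primitive actions with behaviours that last several steps, commonly modelled as options (Sutton et al., 1999). A basic theoretical question is how much this reduces the cost of exploration.

For non-stationary finite-horizon problems, Drappo et al. (2023, Theorem 6.1) state the regret bound

$$\tilde O\big(\sqrt{SOKd^2}\,(\overline T+\sqrt S H)\big),\tag{1}$$

where $d$ is the average number of decisions per episode and $\overline T\le H$ is the largest root-mean-square duration. Drappo et al. (2024, Theorem 3.1) sharpen it to

$$\tilde O\big(H\sqrt{SOKd}+H^3S^2Od\big).\tag{2}$$

To our knowledge, (2) is the strongest statement available for this setting.

For flat problems with $A$ actions, the two best results are incomparable. Zhang et al. (2024) obtain $O\big((H^3SAK\log^5(SAHK/\delta))^{1/2}\big)$ with probability $1-\delta$, for all $K$. Zamir et al. (2026) obtain expected regret $O(\sqrt{H^3SAK}+H^3S^2A\log^2K)$.

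**Contributions.** (1) We prove an upper bound for arbitrary random durations, whose leading term has no logarithm and whose lower-order term is nearly linear in $N$. (2) We show that no algorithm achieves either of the two displayed bounds in general. For fixed durations, where they are attainable, our bound is smaller than both. (3) We determine the minimax regret as a function of the range of durations. (4) For flat problems with rewards in $[0,1]$, we improve both results above with one algorithm.

**Outline.** Sections 2–4 give the background, intuition and model. Section 5 presents the algorithm, Section 6 the results, and Section 7 the proof ideas. Sections 8 and 9 cover earlier work and open questions. Full proofs are in the appendices.

## 2 Preliminaries

**Finite-Horizon MDPs.** An FH-MDP has $S$ states, $A$ actions and stages $1,\dots,H$. Its transitions and its rewards, which lie in $[0,1]$, may depend on the stage.

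**Options.** An option consists of an initiation set, an internal policy and a termination rule. We consider $O$ fixed options, at least one of which is available whenever a decision is due.

**Regret.** Before episode $k$, the learner selects a policy over options $\mu_k$. With $z_1=(s_1,1)$ the initial state–stage pair and $V^*$ the optimal value over such policies,

$$\mathrm{Regret}(K)=\sum_{k=1}^K\big(V^*(z_1)-V^{\mu_k}(z_1)\big).$$

### 2.1 Notation

We write $y_+=\max\{y,0\}$, $\log^+y=(\log y)_+$ and $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

## 3 Motivation and Intuition

In a non-stationary problem, playing an option at stage $h$ says nothing about playing it at stage $h+1$. If all options last exactly $\tau$ steps, decisions always occur at the same $d$ stages, and there are at most $SOd$ outcome laws to learn. If durations vary, different episodes make their decisions at different stages. There may then be of order $SOH$ laws to learn even when $d$ is constant.

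The total variance accumulated in an episode is at most $H^2$, however the episode is divided. Spreading this variance over $N$ unknown laws suggests the rate $H\sqrt{NK}$.

## 4 Finite-Horizon SMDP

We use the FH-SMDP model of Drappo et al. (2023). A *node* is a pair $z=(s,h)$, and nodes with $h=H+1$ are terminal. A *triple* $x=(z,o)$ is a non-terminal node with an available option. Playing $x$ returns a reward $R$ and a node $z'=(s',h')$, drawn from an unknown joint law with

$$h<h'\le H+1,\qquad 0\le R\le h'-h.$$

A policy $\mu$ maps nodes to available options, and $w^\mu(x)$ is the probability that it plays $x$ during an episode. Define

$$\mathcal X=\{x:\max_\mu w^\mu(x)>0\},\qquad N=|\mathcal X|,\qquad \nu=\frac1{H^2}\max_\mu\sum_xw^\mu(x)\operatorname{Var}_x\big(R+V^*(z')\big).$$

Lemma A.1 shows that $\nu\le1$. We put $\phi(\nu)=\nu\log(e/\nu)\le1$, with $\phi(0)=0$.

## 5 Algorithm

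The algorithm, O-MOSS, takes an integer $p\ge1$ and sets $\ell=2p$. It divides all rewards by $H$, so the value of $z=(s,h)$ is at most $\mathrm{cap}(z)=(H+1-h)/H$.

The outcomes of each triple are split into consecutive, disjoint *batches*, where batch $j\ge0$ has size $2^j$. For $u\in[0,1]^n$, let $\bar u$ be its mean and $\operatorname{var}(u)=\frac1n\sum_i(u_i-\bar u)^2$. With $\Lambda=\{\frac12,\frac14,\dots\}$ and $\eta>0$, define

$$U_\eta(u)=\min_{\lambda\in\Lambda}\Big\{\bar u+\lambda\operatorname{var}(u)+\frac{4a(\lambda/\eta)}{\lambda n}\Big\},\qquad a(y)=8\ell(1+\log^+y).\tag{3}$$

**Algorithm 1 (O-MOSS).** For $k=1,2,\dots$:

1. Let $N_k$ be the number of distinct triples played so far, and set $\eta_k=\sqrt{\ell N_k/k}$.
2. Set $V_k=0$ on terminal nodes. Process the other nodes $z$ by decreasing stage:
   - If $x=(z,o)$ has never been played, set $Q_k(x)=\mathrm{cap}(z)$.
   - Otherwise, let $(R_i,z_i')_i$ be its last complete batch, and set $Q_k(x)=\min\{\mathrm{cap}(z),\,U_{\eta_k}((R_i+V_k(z'_i))_i)\}$.
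   - Set $V_k(z)=\max_oQ_k(z,o)$, and let $\mu_k(z)$ be the first maximiser.
3. Play $\mu_k$ for one episode and store the outcomes.

Because of the cap, only the values $\lambda\ge1/n$ need to be tried in (3).

## 6 Main Results

**Theorem 6.1.** *For every FH-SMDP and all integers $p,K\ge1$, O-MOSS with parameter $p$ satisfies*

$$\|\mathrm{Regret}(K)\|_p\le CH\Big(\sqrt{pNK\phi(\nu)}+pN\log^2(eK)\Big),\tag{4}$$

*and consequently*

$$\|\mathrm{Regret}(K)\|_p\le CH\min\Big\{K,\ \sqrt{pNK}+pN\log^2(epN)\Big\}.\tag{5}$$

*Taking $p=1$ bounds the expected regret. Taking $p=\lceil\log(1/\delta)\rceil$, the same expressions bound the regret with probability at least $1-\delta$.*

To relate (4) to (1), let $\bar d$ be the largest expected number of decisions of a policy. Let $\varsigma\le H$ be the largest standard deviation of $V^*(z')$ after a triple. Since $R\le h'-h$, we have $H^2\nu\le\bar d(\overline T+\varsigma)^2$. The leading term of (4) is therefore $\tilde O(\sqrt{N\bar dK}(\overline T+\varsigma))$. When $N\le SO\bar d$, this has the form of (1) with $\varsigma$ in place of $\sqrt SH$.

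The next result shows that $N$ cannot be replaced by $SOd$ in general.

**Theorem 6.2.** *Let $H\ge4$ be even and $K\ge H$. For every learner there is an FH-MDP with four states, two actions and two options such that every episode has exactly three decisions and*

$$\mathbb E\,\mathrm{Regret}(K)\ge H^{3/2}\sqrt K/200.$$

*This holds even if the learner knows all rewards and observes the primitive transitions.*

Take $K=H^4$ and $\delta=1/K$. Both (1) and (2) would give expected regret $\tilde O(H^3)$ on these instances, whereas it is at least $H^{7/2}/200$. Hence neither holds in its stated generality. In Drappo et al. (2023), the step that fails is Lemma 7.2, whose pigeonhole argument counts $SOd$ triples where there are $N$.

### 6.1 Options with durations in a range

Consider the FH-SMDPs with $S$ states and $O$ options in which every option lasts between $\tau$ and $\tau+\Delta$ steps, unless the episode ends first. Let $\mathfrak R(K)$ be the minimax expected regret over this class, and put

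$$d=\lceil H/\tau\rceil,\qquad D=\min\{H,\ d+\Delta d^2\}.$$

**Theorem 6.3.** *For all integers $S\ge4$, $O\ge2$, $1\le\tau\le H/4$, $\Delta\ge0$ and $K\ge1$,*

$$cH\min\{K,\sqrt{SODK}\}\le\mathfrak R(K)\le CH\min\big\{K,\sqrt{SODK}+SOD\log^2(SOD)\big\}.$$

The two sides agree up to constants when $K\le SOD$ or $K\ge SOD\log^4(SOD)$. In between, they differ by a factor $O(\log(SOD))$.

The worst-case benefit of options thus depends on how regular their durations are. As soon as $\Delta\ge\tau^2/H$, we have $D=H$, which gives the flat rate with $O$ actions. For $\tau\le\sqrt H$, a variation of one step is enough for this.

### 6.2 Fixed option length

If every option lasts $\tau$ steps, then $N\le SOd$, and (5) gives the following.

**Corollary 6.4.** *For options of fixed length and $p=1$,*

$$\mathbb E\,\mathrm{Regret}(K)\le CH\big(\sqrt{SOdK}+SOd\log^2(eSOd)\big).$$

The leading term improves on (1) by a factor $\sqrt{Sd}$. Relative to (2), the leading term loses its logarithms and the lower-order term shrinks by a factor $H^2S$, up to logarithms.

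### 6.3 Derivation of the FH-MDP case

Primitive actions are options of length one, so $N\le SAH$. A random initial state is handled by one extra initial stage with a single option.

**Corollary 6.5.** *In every FH-MDP, O-MOSS with $p=1$ satisfies*

$$\mathbb E\,\mathrm{Regret}(K)\le C\big(\sqrt{H^3SAK}+H^2SA\log^2(eSAH)\big).$$

The bound of Zamir et al. (2026) reaches the minimax rate after about $H^3S^3A$ episodes, up to logarithms. Corollary 6.5 needs $HSA\log^4(eSAH)$ episodes, and the minimax regret is linear in $K$ for $K\le HSA$. In addition, neither $K$ nor the rewards need to be known.

For every $K$, (5) also gives $C\sqrt{pH^3SAK}\log(epSAH)$ with probability $1-\delta$, where $p=\lceil\log(1/\delta)\rceil$. This improves the logarithmic factors of Zhang et al. (2024).

## 7 Proof Sketches

### 7.1 Sketch of Theorem 6.1

The estimates $V_k$ need not be optimistic, so we bound both underestimation and overestimation.

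For underestimation, we draw all outcomes in advance and build a *lower envelope*. Working backward along an optimal policy, it selects the least favourable batch at every node. By monotonicity it lies below $V_k$, whatever the visit counts are. Its values at later stages are independent of the outcomes at the current stage. We can therefore average its local errors with variance weights, and no union bound over triples is needed.

For overestimation, we write $V_k=V^*+f_k$. The contribution of $V^*$ is a geometric sum over batches. The contribution of $f_k$ needs a union bound over update schedules. The variance of $f_k$ is controlled by the quantity being bounded, so the cost of this union bound enters only the lower-order term.

### 7.2 Sketch of Theorems 6.2 and 6.3

Random durations deliver the agent to one of many equally likely nodes. Each node holds a separate bandit problem with a prize of order $H$. It remains to count the nodes that the permitted durations can reach.

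## 8 Related Works

Fruit and Lazaric (2017) studied regret with options under the average-reward criterion. Drappo et al. (2023, 2024) introduced the finite-horizon model and are the closest earlier work. They also learn the internal policies of the options, which we do not address.

With fixed durations, an FH-SMDP is a flat problem with $d$ stages, so the rate $\tilde O(H\sqrt{SOdK})$ already follows from Zhang et al. (2024). With random durations, the direct reduction to a flat problem enlarges the state space and keeps all $H$ stages.

Our analysis borrows several ideas. Total-variance arguments for regret follow Azar et al. (2017), and monotone optimistic updates are due to Zhang et al. (2021). The disjoint doubling batches and the union bound over "profiles" come from Zhang et al. (2024), and Lemma A.4 is an exponential-moment version of their argument. Lee and Oh (2025) use linearised Bernstein bounds and tolerate bounded underestimation.

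The truncated logarithm in (3) originates in MOSS (Audibert and Bubeck, 2009). Zamir et al. (2026) brought a variance-dependent form of it to MDPs, and we use the same split into under- and overestimation. They control underestimation through a stability inequality, with a bonus containing a term of order $H^2S/n$. The lower envelope avoids that term.

The lower bounds combine the bandit argument of Auer et al. (2002) with a waiting state in the spirit of Domingues et al. (2021).

## 9 Conclusions

In non-stationary problems, the worst-case cost of learning with options is governed by the number of situations in which a decision can arise. We determined this cost for every range of durations with $\tau\le H/4$, up to constants outside a polylogarithmic window of $K$. Whether the factor $\log^2$ in the lower-order term is necessary remains open, also for flat problems. Extending the analysis to learned options is another natural direction.

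## A Detailed Proof of Theorem 6.1

### A.1 Notation and setting

Throughout this appendix, rewards and regret are divided by $H$, and $L=\log(eK)$. We assume $K\ge\ell N$, since otherwise $\mathrm{Regret}(K)\le K$ proves the theorem.

Functions are defined on reachable nodes and vanish on terminal ones. Call $V$ *admissible* if $0\le V\le\mathrm{cap}$. In that case $R+V(z')\in[0,\mathrm{cap}(z)]$ for every outcome of $x=(z,o)$. Both $V^*$ and $V_k$ are admissible. Write

$$P_xf=\mathbb E_xf(z'),\qquad \mathbb V_xf=\operatorname{Var}_xf(z'),\qquad T_xV=\mathbb E_x[R+V(z')],$$
$$\sigma_x^2(V)=\operatorname{Var}_x(R+V(z')),\qquad \sigma_x^2=\sigma_x^2(V^*).$$

In sums over $x$, the letter $z$ denotes the node of $x$.

We draw in advance an independent i.i.d. sequence of outcomes for each $x\in\mathcal X$, and let the $i$-th play of $x$ return the $i$-th entry. This leaves the law of the interaction unchanged. It also defines every batch, whether or not it is observed. A triple is played at most once per episode.

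For functions $g_k$ on $\mathcal X$, put

$$[g]=\sum_{k\le K}\ \sum_{x\text{ played in episode }k}g_k(x),\qquad\langle g\rangle=\sum_{k\le K}\sum_xw^{\mu_k}(x)g_k(x).$$

### A.2 Performance difference and total variance

**Lemma A.1.** *Fix a policy $\mu$ and write $w=w^\mu$.*

*(a) For every $f$, $f(z_1)=\sum_xw(x)(f(z)-P_xf)$. Hence $V(z_1)-V^\mu(z_1)=\sum_xw(x)(V(z)-T_xV)$.*

*(b) If $|f|\le1$, then $\sum_xw(x)\mathbb V_xf\le2\sum_xw(x)|f(z)-P_xf|$.*

*(c) Let $V$ be admissible, and suppose $V(z)-T_xV$ is always nonnegative or always nonpositive on the support of $w$. Then $\sum_xw(x)\sigma_x^2(V)\le1$. In particular, $\nu\le1$.*

*Proof.* (a) Telescope along an episode and take expectations.

(b) Applying (a) to $f^2$ gives $\sum w(x)P_x(f^2)\le\sum w(x)f(z)^2$. So $\sum w(x)\mathbb V_xf\le\sum w(x)(f(z)^2-(P_xf)^2)$. Factor the difference of squares.

(c) Let $M_i$ be the reward collected before the $i$-th node plus the value of $V$ at that node. Then $M_i\in[0,1]$, and either $M$ or $1-M$ is a nonnegative submartingale. For that process, the conditional expected increase of the square is at least the conditional variance $\sigma_x^2(V)$. The total increase is at most $1$. ∎

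### A.3 Confidence bounds

The index $U_\eta(u)$ is non-increasing in $\eta$. It is non-decreasing in each $u_i\in[0,1]$, because each expression in (3) has partial derivative $(1+2\lambda(u_i-\bar u))/n\ge0$.

**Lemma A.2.** *For $j\ge0$, let $u^{(j)}$ consist of $2^j$ i.i.d. draws from a law on $[0,1]$ with mean $m$ and variance $\sigma^2$. Then $\xi=\sup_j(m-U_\eta(u^{(j)}))_+$ satisfies $\|\xi\|_\ell\le\eta\sigma^2$.*

*Proof.* If $\sigma=0$, then $\xi=0$. Otherwise fix $j$ and $\lambda\in\Lambda$, and put

$$n=2^j,\qquad Y_i=m-u^{(j)}_i,\qquad X_i=\lambda Y_i/2,\qquad W=\sum_i(X_i-X_i^2),\qquad\rho=n\lambda^2\sigma^2/4.$$

Let $\xi_{j,\lambda}$ be the positive part of $m$ minus the expression in braces in (3). If $\xi_{j,\lambda}>0$, then $0<\bar Y\le1$, and

$$m-\bar u-\lambda\operatorname{var}(u)=\bar Y+\lambda\bar Y^2-\frac\lambda n\sum_iY_i^2\le2\bar Y-\frac\lambda n\sum_iY_i^2=\frac{4W}{\lambda n}.$$

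Thus $\xi_{j,\lambda}\le(\lambda\sigma^2/\rho)(W-a)_+$, where $a=a(\lambda/\eta)\ge8\ell$.

We use two tail bounds for $W$. First, $e^{y-y^2}\le1+y$ for $|y|\le\frac12$, so $\mathbb Ee^W\le1$ and $\mathbb P(W>t)\le e^{-t}$. Second, $W\le\sum X_i$, and $\mathbb Ee^{s\sum X_i}\le\exp(\rho e^s)$ for $s\ge0$. For $\rho\le\ell$ and $t\ge8\ell$, the choice $s=\log(t/\rho)$ gives

$$\mathbb P(W>t)\le(e\rho/t)^t\le e^{-t}(\rho/\ell)^{8\ell}.$$

So $\mathbb P(W>t)\le e^{-t}\min\{1,\rho/\ell\}^{8\ell}$ for all $t\ge a$. Integrating and using $\ell!\le\ell^\ell$,

$$\mathbb E\xi_{j,\lambda}^\ell\le(\lambda\sigma^2)^\ell e^{-a}\Big(\frac\ell\rho\Big)^\ell\min\Big\{1,\frac\rho\ell\Big\}^{8\ell}\le(\eta\sigma^2)^\ell e^{-8\ell}\min\Big\{\frac\lambda\eta,\frac\eta\lambda\Big\}\min\Big\{\frac\rho\ell,\frac\ell\rho\Big\}.$$

Along any geometric sequence of ratio $2$, we have $\sum\min\{r,1/r\}\le4$. Summing over $j$ and then over $\lambda$ gives $\mathbb E\xi^\ell\le16e^{-8\ell}(\eta\sigma^2)^\ell$. ∎

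### A.4 The lower envelope

**Lemma A.3.** *The quantity $\Gamma=\sum_{k\le K}(V^*(z_1)-V_k(z_1))_+$ satisfies*

$$\|\Gamma\|_p\le2\sqrt{2\nu\ell NK}+4\ell NL.$$

*Proof.* Fix $k$ and the deterministic number $\eta=\sqrt{\ell N/k}\ge\eta_k$. Let $\mu^*$ be optimal at every node, with occupancy $w^*$. By decreasing stage, with $x=(z,\mu^*(z))$, define

$$\underline V(z)=\min\Big\{T_x\underline V,\ \inf_{j\ge0}U_\eta\big((R_i+\underline V(z_i'))_{i\in\text{batch }j\text{ of }x}\big)\Big\},\qquad\xi_x=T_x\underline V-\underline V(z)\ge0.$$

This function is admissible. The two monotonicity properties of $U$ and backward induction give $V_k(z)\ge Q_k(x)\ge\underline V(z)$. By Lemma A.1(a),

$$(V^*(z_1)-V_k(z_1))_+\le G:=V^*(z_1)-\underline V(z_1)=\sum_xw^*(x)\xi_x.$$

Let $\alpha_x=w^*(x)\sigma_x^2(\underline V)$ and $\zeta_x=\xi_x/(\eta\sigma_x^2(\underline V))$, with $0/0=0$. Lemma A.1(c), applied to each realisation of $\underline V$, gives $\sum\alpha_x\le1$.

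Condition on the outcome sequences of all stages later than that of $x$. This fixes $\alpha_x$ and the values of $\underline V$ at later stages, and it does not affect the law of the outcomes of $x$. Lemma A.2 therefore gives $\mathbb E[\alpha_x\zeta_x^\ell]\le\mathbb E\alpha_x$. With $Z=(\sum\alpha_x\zeta_x^2)^{1/2}$, Jensen's inequality yields

$$\mathbb EZ^\ell\le\mathbb E\sum_x\alpha_x\zeta_x^\ell\le1.$$

The function $f=V^*-\underline V$ satisfies $f(z)-P_xf=\xi_x$. Lemma A.1(b) then gives

$$\sum_x\alpha_x\le2\nu+2\sum_xw^*(x)\mathbb V_xf\le2\nu+4G.$$

Since $G=\eta\sum\alpha_x\zeta_x$, Cauchy–Schwarz gives $G^2\le\eta^2Z^2(2\nu+4G)$. Hence $G\le\sqrt{2\nu}\,\eta Z+4\eta^2Z^2$. As $\ell=2p$, we obtain $\|G\|_p\le\sqrt{2\nu}\,\eta+4\eta^2$. Sum over $k$ using Minkowski's inequality. ∎

### A.5 The data-dependent error

Let $f_k=V_k-V^*$, $\lambda_0=2^{-7}$ and $J=\lfloor\log_2(K+1)\rfloor\le2L$. Only batches $j<J$ can be completed in $K$ episodes.

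For $|f|\le1$ and batch $j$ of $x$, put $F_i=f(z_i')-P_xf$ and

$$\Phi_{x,j}(f)=\sum_i(\lambda_0F_i+2\lambda_0^2F_i^2)-4\lambda_0^2\,2^j\,\mathbb V_xf,\qquad\Psi_{x,j}=\max_{k\le K}\Phi_{x,j}(f_k)_+.$$

**Lemma A.4.** *The sum $\Psi=\sum_{x\in\mathcal X}\sum_{j<J}\Psi_{x,j}$ satisfies $\|\Psi\|_p\le4NL^2+p$.*

*Proof.* A *schedule* is an array $\omega(x,j)\in\{1,\dots,K\}$, indexed by $x\in\mathcal X$ and $j<J$, that is non-decreasing in $j$. There are at most $K^{NJ}$ schedules.

Define $V_k^\omega$ by steps 1–2 of the algorithm, treating batch $j$ of $x$ as complete when $\omega(x,j)<k$, and $x$ as played when $\omega(x,0)<k$. Define $\Psi^\omega_{x,j}$ and $\Psi^\omega$ from $V_k^\omega-V^*$. The actual completion episodes, truncated at $K$, form a schedule for which $V_k^\omega=V_k$ for all $k\le K$. Hence $e^\Psi\le\sum_\omega e^{\Psi^\omega}$.

Fix a deterministic $\omega$. Then $V_k^\omega(s,h)$ depends only on batches of stages at least $h$. Reveal the batches one at a time, by decreasing stage. Just before batch $(x,j)$ is revealed, every $V_k^\omega$ is determined on the possible successors of $x$, and the batch is independent of everything revealed so far.

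By Lemma C.2, each $\exp\Phi_{x,j}(V_k^\omega-V^*)$ has conditional mean at most $1$. So $\exp\Psi_{x,j}^\omega$ has conditional mean at most $K+1$. Iterating gives $\mathbb Ee^{\Psi^\omega}\le(K+1)^{NJ}$, and therefore $\mathbb Ee^\Psi\le(K+1)^{2NJ}$. Apply Lemma C.1. ∎

### A.6 The error at the optimal value

Set

$$v=\max\{\nu,\ell N/K\}\le1,\qquad\kappa=\log(e/v)\in[1,L],\qquad b=\ell\kappa,\qquad t_0=Kv/N.$$

Rank the triples by the time of their first play, with unplayed triples last. Let $m_x\in\{1,\dots,N\}$ be the rank of $x$.

For batch $j$ of $x$, let $t=2^j\sigma_x^2$. Let $\lambda=\lambda_{x,j}$ be the largest element of $\Lambda$ not exceeding $\min\{\lambda_0,\sqrt{b/t}\}$. This choice is deterministic. With $Y_i=R_i+V^*(z_i')-T_xV^*$, define

$$W_{x,j}=\Big(\sum_i(\lambda Y_i+2\lambda^2Y_i^2)-4\lambda^2t\Big)_+,\qquad a_{x,j}=a\Big(\lambda\sqrt{\tfrac K{\ell m_x}}\Big),\qquad I_{x,j}=4\lambda t+\frac{W_{x,j}+4a_{x,j}}\lambda.$$

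**Lemma A.5.** *The sum $I$ of $I_{x,j}$ over the batches completed in $K$ episodes satisfies*

$$\|I\|_p\le C\big(\sqrt{\ell NK\phi(\nu)}+\ell NL^2\big).$$

*Proof.* Lemmas C.1 and C.2 give $\|W_{x,j}\|_q\le q$ for all integers $q\ge1$. We also have

$$a_{x,j}\le8\ell L,\qquad\lambda t\le\sqrt{bt},\qquad1/\lambda\le128+2\sqrt{t/b}.$$

For $t>0$, put $r=t/t_0$. Then $\lambda^2K/(\ell m_x)\le(\kappa/v)(1/r)(N/m_x)$ and $\log(\kappa/v)\le2(\kappa-1)$. It follows that

$$a_{x,j}\le8b\big(1+\log^+(1/r)+\log(N/m_x)\big).$$

Let $X_{x,j}=1+\log^+(1/r)+\log(N/m_x)+W_{x,j}/\ell$. Combining these bounds,

$$I_{x,j}\le128(W_{x,j}+32\ell L)+68\sqrt{bt_0}\,\sqrt r\,X_{x,j},\tag{6}$$

where the last term is absent when $t=0$. Summed over all $NJ$ batches, the first term has $p$-norm at most $C\ell NL^2$.

For the second term, every $X\ge1$ satisfies

$$\sqrt r\,X\le r+\min\{r,1/r\}^{1/2}X^3.$$

This is immediate for $r\le1$. For $r>1$, distinguish the cases $X\le\sqrt r$ and $X>\sqrt r$. We bound the two resulting sums separately.

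Over completed batches, $\sum r\le[\sigma^2]/t_0$. Since $\langle\sigma^2\rangle\le K\nu$, Lemma C.3 gives $\|[\sigma^2]\|_p\le2K\nu+Np\le3Kv$. Hence $\|\sum r\|_p\le3N$.

We extend the other sum to all batches with $t>0$, and use

$$X_{x,j}^3\le9\big((1+\log^+(1/r))^3+\log^3(N/m_x)+(W_{x,j}/\ell)^3\big).$$

For each $x$, the number $r$ doubles with $j$, so $\sum_j\min\{r,1/r\}^{1/2}(1+\log^+(1/r))^3\le C$. Moreover,

$$\sum_x\log^3(N/m_x)\le N\int_0^1\log^3(1/y)\,dy=6N,\qquad\|(W_{x,j}/\ell)^3\|_p\le(3p/\ell)^3\le4.$$

By Minkowski's inequality, this sum has $p$-norm at most $CN$.

The second term of (6) therefore contributes at most $CN\sqrt{bt_0}=C\sqrt{\ell NK\phi(v)}$. Either $v=\nu$, or this quantity equals $C\ell N\sqrt\kappa\le C\ell NL$. ∎

### A.7 Proof of the theorem

Let $\beta_k(x)=(Q_k(x)-T_xV_k)_+\in[0,1]$ and $B=\langle\beta\rangle$. Lemma A.1(a) gives

$$\mathrm{Regret}(K)\le\Gamma+B.\tag{7}$$

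For a triple chosen by $\mu_k$, put $e_k(x)=f_k(z)-P_xf_k$. Since $V^*(z)\ge T_xV^*$, we have $e_k\le\beta_k$, and so $|e_k|\le2\beta_k-e_k$. Parts (a) and (b) of Lemma A.1 yield

$$\langle\mathbb Vf\rangle\le4B-2\sum_kf_k(z_1)\le4B+2\Gamma.\tag{8}$$

Suppose $x$ is played in episode $k$ and its last complete batch is $j$. Then $N_k\ge m_x$, so $a(\lambda/\eta_k)\le a_{x,j}$ for $\lambda=\lambda_{x,j}$. The inputs $u_i$ of the index satisfy $u_i-T_xV_k=Y_i+F_i$, where $F_i$ is computed from $f_k$. Thus $2^j\operatorname{var}(u)\le2\sum Y_i^2+2\sum F_i^2$. Using this $\lambda\le\lambda_0$ in (3),

$$\begin{aligned}2^j(Q_k(x)-T_xV_k)&\le\sum_i(Y_i+2\lambda Y_i^2)+\frac{4a_{x,j}}\lambda+\sum_i(F_i+2\lambda_0F_i^2)\\&\le I_{x,j}+128\Psi_{x,j}+\frac{2^j}{32}\mathbb V_xf_k.\end{aligned}$$

The last expression is nonnegative, so it also bounds $2^j\beta_k(x)$. Batch $j$ is the last complete batch during at most $2^{j+1}$ plays of $x$. First plays contribute at most $N$ in total. Therefore

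$$[\beta]\le N+2I+256\Psi+\tfrac1{32}[\mathbb Vf].\tag{9}$$

By Lemma C.3, $B\le2[\beta]+E_1$ and $[\mathbb Vf]\le2\langle\mathbb Vf\rangle+E_2$, for nonnegative variables with $\|E_1\|_p,\|E_2\|_p\le2Np$. Together with (8) and (9), this gives

$$B\le2N+4I+512\Psi+\tfrac12B+\tfrac14\Gamma+E_1+\tfrac1{16}E_2.$$

Subtract $B/2$ and substitute into (7). Lemmas A.3–A.5 then prove (4).

For (5), use $\mathrm{Regret}(K)\le K$, $\phi\le1$, and

$$\log(eK)=\log(epN)+\log\frac K{pN}\le\log(epN)+4\Big(\frac K{pN}\Big)^{1/4}.$$

Finally, by Markov's inequality, the regret exceeds $e$ times its $p$-norm with probability at most $e^{-p}$. ∎

## B Proofs of Theorems 6.2 and 6.3

Rewards are now on their original scale.

**Lemma B.1.** *Let $O\ge2$ and $\varepsilon=\frac18\min\{1,\sqrt{MO/K}\}$. Consider instances indexed by $\theta\in\{1,\dots,O\}^M$ with the following properties.*

- *Each episode visits exactly one of $M$ test nodes, uniformly at random under every policy.*
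- *At test node $i$, option $o$ succeeds with probability $\frac12+\varepsilon\mathbf 1\{o=\theta_i\}$.*
- *The return is a fixed number $g_i\ge H/4$ after a success and $0$ after a failure.*
- *No other part of the model depends on $\theta$.*

*Then every learner has expected regret at least $\frac H{128}\min\{K,\sqrt{MOK}\}$ on one of these instances.*

*Proof.* Fix $i$ and the other coordinates of $\theta$. Let $F_o$ be the fraction of the policies $\mu_1,\dots,\mu_K$ that choose $o$ at node $i$. Let $\mathbb P_o$ be the law of the interaction when $\theta_i=o$. Let $\mathbb P_0$ be its law when every option at node $i$ succeeds with probability $\frac12$.

Under $\mathbb P_0$, option $o$ is played at node $i$ an expected $K\,\mathbb E_0F_o/M$ times. Each such play contributes $-\frac12\log(1-4\varepsilon^2)\le4\varepsilon^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_o)$. Pinsker's inequality gives

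$$\mathbb E_oF_o\le\mathbb E_0F_o+\varepsilon\sqrt{2K\,\mathbb E_0F_o/M}.$$

Since $\sum_oF_o=1$, concavity yields

$$\frac1O\sum_o\mathbb E_oF_o\le\frac1O+\varepsilon\sqrt{\frac{2K}{MO}}\le\frac34.$$

Node $i$ contributes $\varepsilon g_iK(1-F_{\theta_i})/M$ to the regret. Averaging over uniform $\theta$ and summing over $i$ gives at least $\varepsilon HK/16$. ∎

**Proof of Theorem 6.2.** Let $M=H/2-1$. The states are *wait*, *test*, *good* and *bad*, and the agent starts in *wait*.

At stage $h\le M$, either action moves *wait* to *test* with probability $1/(M+1-h)$, and otherwise leaves it unchanged. The arrival stage is thus uniform on $\{2,\dots,M+1\}$. From *test* at stage $i+1$, action $o\in\{1,2\}$ leads to *good* with probability $\frac12+\varepsilon\mathbf 1\{o=\theta_i\}$, and otherwise to *bad*. These two states are absorbing. The reward is $1$ in *good* at stages $h\ge M+2$, and $0$ otherwise.

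Option $o$ can start anywhere and always plays action $o$. It terminates on entering *test*, on reaching stage $M+2$, and at the end of the episode. Every episode therefore has three decisions. Neither the primitive rewards nor the option rewards depend on $\theta$, and a success is worth $H/2$.

The primitive transitions carry no information about $\theta$ beyond the outcome of the test, so Lemma B.1 applies. Since $K\ge MO=H-2\ge H/2$, the expected regret is at least $\frac H{128}\sqrt{HK/2}\ge H^{3/2}\sqrt K/200$. ∎

**Proof of Theorem 6.3.** Index nodes by the elapsed time $t=h-1$. A decision made after $i<d$ options occurs at a time in $\mathcal T_i=\{i\tau,\dots,i(\tau+\Delta)\}$. There are thus at most $\min\{H,\sum_{i<d}(1+i\Delta)\}\le D$ decision times. So $N\le SOD$, and (5) gives the upper bound.

For the lower bound, let $\mathcal T=[1,H/2]\cap\bigcup_i\mathcal T_i$ and $q=\lfloor H/(4\tau)\rfloor\ge1$. Then $d\le8q$ and $q\tau\ge H/8$. For $1\le i\le q$, the sets $\{i\tau,\dots,i\tau+\min(i\Delta,\tau-1)\}$ are disjoint subsets of $\mathcal T$. Hence

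$$|\mathcal T|\ge\sum_{i=1}^q\min\{1+i\Delta,\tau\}\ge\frac q2\min\{1+q\Delta,\tau\}\ge\frac D{128}.$$

Use the states *wait*, *good*, *bad* and $S-3$ test states. The test nodes are the pairs $(s,t)$ with $s$ a test state and $t\in\mathcal T$. Their number is $M\ge SD/512$.

Every $t\in\mathcal T$ is a sum of permitted durations. We can therefore choose $t^-\in\mathcal T\cup\{0\}$ with $\tau\le t-t^-\le\tau+\Delta$. Make $(\textit{wait},t^-)$ the parent of $(\textit{wait},t)$ and of all test nodes at time $t$. This defines a tree rooted at the initial node $(\textit{wait},0)$. Delete the waiting nodes that have no test descendant.

At a waiting node, every option moves to a child with probability proportional to the number of test nodes in that child's subtree. The probabilities telescope, so each test node is reached with probability $1/M$.

At a test node, every option lasts $\tau$ steps and ends in *good* or *bad*, with the probabilities of Lemma B.1. These states are absorbing, and options there last $\tau$ steps or until the episode ends. Options started in *good* pay $1$ per step, and all other rewards are zero. A success at time $t$ is worth $H-t-\tau\ge H/4$. Lemma B.1 completes the proof. ∎

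## C Useful Lemmas

**Lemma C.1.** *If $\mathbb Ee^X\le e^y$ with $y\ge0$, then $\|X_+\|_q\le y+q$ for all integers $q\ge1$.*

*Proof.* We have $\mathbb P(X>y+t)\le e^{-t}$, so $\mathbb E(X-y)_+^q\le q!\le q^q$. ∎

**Lemma C.2.** *If $\mathbb EY=0$, $|Y|\le2$ and $0<\lambda\le2^{-7}$, then $\mathbb Ee^{\lambda Y+2\lambda^2Y^2}\le e^{4\lambda^2\mathbb EY^2}$.*

*Proof.* The exponent $X=\lambda Y(1+2\lambda Y)$ satisfies $|X|\le1$ and $X^2\le2\lambda^2Y^2$. Take expectations in $e^X\le1+X+X^2$. ∎

**Lemma C.3.** *If each $g_k:\mathcal X\to[0,1]$ is determined before episode $k$, then*

$$\|([g]-2\langle g\rangle)_+\|_p\le Np,\qquad\|(\langle g\rangle-2[g])_+\|_p\le2Np.$$

*Proof.* Let $X_k$ be $1/N$ times the sum of $g_k$ over the triples played in episode $k$. Then $X_k\in[0,1]$. Its conditional mean given the earlier episodes is $\frac1N\sum_xw^{\mu_k}(x)g_k(x)$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Iterated conditioning gives

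$$\mathbb E\exp\frac{[g]-2\langle g\rangle}N\le1,\qquad\mathbb E\exp\frac{\langle g\rangle-2[g]}{2N}\le1.$$

Apply Lemma C.1. ∎
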